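\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\square$\medskip}

\begin{document}
\title{\bf The Exact Minimax Regret of Distributed Online\\ Linear Regression with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ network nodes that fit $m$-dimensional linear predictors to adversarial data. Each node is judged on the data of the whole network, but observes one number per round: the square error of its own predictor on its own sample. Yuan, Proutiere and Shi, who introduced the model, proved an $\cO(T^{3/4})$ regret bound with two observations per round and asked for lower bounds and their scaling with the network size. We determine the minimax regret with a single observation, including its leading constant. If the residuals of the best predictor are at most $\theta$, then on every strongly connected network it equals
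$$(1+o(1))\,m\,\theta^2\sqrt{nT\ln T/32}\qquad\text{as }T\to\infty .$$
It is attained by a Newton-type algorithm that sends one vector per node and round, and it cannot be improved by unlimited communication. We also determine exactly which vectors of individual regrets the nodes can achieve together.
\end{abstract}

\section{Introduction}

In distributed online linear regression \cite{yps}, the nodes $\mathrm V=\{1,\dots,n\}$ of a strongly connected directed graph $\mathrm G$ are fed separate streams of data. The sample of node $j$ in round $t$ consists of a covariate vector $h_j(t)\in\R^m$ and an outcome $z_j(t)\in\R$, and it defines the loss
$$f_{j,t}(y)\triangleq\tfrac12\big(h_j(t)^\tp y-z_j(t)\big)^2 .$$
In round $t$, node $i$ chooses a predictor $x_i(t)\in\R^m$, receives local feedback, and sends one vector of $\R^m$ to its out-neighbors. Its regret is measured on the data of all nodes:
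\begin{equation}\label{regret}
\reg(i,T)\triangleq\sum_{t=1}^T\sum_{j=1}^n\E\big[f_{j,t}(x_i(t))\big]-\min_{y\in\R^m}\sum_{t=1}^T\sum_{j=1}^n\E\big[f_{j,t}(y)\big].
\end{equation}
An \emph{oblivious} adversary fixes the data in advance. An \emph{adaptive} adversary may let the data of round $t$ depend on the predictors of earlier rounds.

This paper is about \emph{bandit feedback}: node $i$ observes the single number $f_{i,t}(x_i(t))$, and never sees a covariate vector or an outcome. This is how bandit feedback is defined in \cite{yps}. The algorithms there, however, query each loss at two points. They achieve regret $\cO(T^{3/4})$ on $\R^m$, with a factor that is polynomial in $m$, $n$ and the inverse spectral gap of the network, and a rate such as $T^{5/6}$ is anticipated for one query. That paper ends by asking whether its rates are optimal, and how lower bounds would depend on the size of the network.

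With one query, these questions involve a conflict among the nodes. Only node $j$ can learn about the data of node $j$, and it can do so only by perturbing its own predictor. It then pays for the perturbation on the data of the whole network, while every node benefits from what is learned. A full answer should therefore describe the regrets of all nodes jointly.

\subsection{Contributions}

Let $\theta_j$ bound the residuals of the best predictor at node $j$, and put
$$\Gamma_T\triangleq m\sqrt{T\ln T/32}.$$
Our results are the following.
\begin{itemize}
\item The minimax value of $\max_i\reg(i,T)$ is $(1+o(1))\,\Gamma_T\,(\sum_j\theta_j^4)^{1/2}$ (Theorem \ref{thm-minimax}). The value is the same on all graphs, and for oblivious and adaptive adversaries. It does not decrease if communication is free and the signs of the residuals are revealed. To our knowledge the result is new even for $n=1$.
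\item Regrets $(\rho_i+o(1))\Gamma_T$, $i\in\mathrm V$, can be guaranteed simultaneously if and only if there are $s_1,\dots,s_n>0$ with $2\rho_i\ge s_i+\sum_j\theta_j^4/s_j$ for all $i$ (Theorem \ref{thm-region}).
\item Both statements follow from a finite-time upper bound (Theorem \ref{thm-upper}) and a lower bound for weighted sums of regrets (Theorem \ref{thm-lower}). In the upper bound, the graph and the norm of the best predictor enter only through an additive $\cO(\ln T)$ term.
\end{itemize}
Matching constants require that neither bound lose anything. The algorithm estimates curvature only from rare, very large perturbations, which makes the unknown covariates asymptotically free. The lower bound uses a family of bounded data distributions under which the density of the observed residual is \emph{exactly} affine in the unknown parameter, whichever predictor is played. A hidden offset then makes it impossible for a node to use its estimation error as a substitute for exploration.

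\subsection{Related Work}

With full information, logarithmic regret for centralized regression is classical \cite{vovk}. Qiu, Zhang and Wan \cite{qzw} recently obtained $\cO(\ln^2T)$ regret over networks. With one-point feedback, the recent distributed algorithms of \cite{wan,zhou} have regret $\cO(T^{3/4})$ for convex losses and $\tilde\cO(T^{2/3})$ for strongly convex losses, on bounded sets. Regression losses need not be strongly convex. For distributed multi-armed and linear bandits, \cite{qzc} proves $\tilde\cO(\sqrt T)$ bounds, and shows that the connectivity of the network must appear in the leading term.

In the centralized case, Shamir \cite{shamir} proved an $\Omega(m\sqrt T)$ lower bound for quadratic losses with noisy values. Regret $\tilde\cO(\sqrt T)$ was obtained for smooth strongly convex losses in \cite{hl} and for convex quadratics in \cite{srn}. The closest upper bound is the Bandit Newton Step of Suggala, Sun, Netrapalli and Hazan \cite{ssnh}, which gives $\tilde\cO(m^{5/2}\sqrt T)$ for bandit linear regression. Like our algorithm, it may play outside the set of comparators. For general convex losses on a convex body, the minimax regret lies between $\Omega(m^{4/3}\sqrt T)$ \cite{rh} and $\tilde\cO(m^{3/2}\sqrt T)$ \cite{bjlr}. None of these works identifies a leading constant.

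We borrow several tools. Feeding one-point gradient and Hessian estimates to a Newton step comes from \cite{lg,ssnh}. The observation that a quadratic can be queried far away without bias is used in \cite{shamir}. Interleaving copies of a learner to absorb delay goes back to \cite{wo}, and is applied to networks in \cite{qzc}. Our lower bound adapts the proof of the van Trees inequality \cite{gl}, which was used to trade exploration against estimation in \cite{kz}. The hard distributions are guided by the idea of a least favorable submodel \cite[Chapter 25]{vdv}, and geometrically growing covariates already appear in \cite{vovk}.

\subsection{Notation and Terminology}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_A^2=y^\tp Ay$. The diameter of $\mathrm G$ is $D$. The nodes know $\mathrm G$, $T$ and the constants in Assumption \ref{ass} below, and they have private randomness. A term $o(1)$ tends to zero as $T\to\infty$ with all other problem parameters fixed.

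\section{Bandit Feedback}\label{sec-upper}

We use the boundedness conditions of \cite{yps}, with a residual bound that may vary across nodes and a bound on the norm of the best predictor. No rank condition is needed.

\begin{assumption}\label{ass}
The minimum in \eqref{regret} is attained at a vector $y^\star$ such that, almost surely and for all $j$ and $t$: (i) $\|h_j(t)\|^2\le\alpha$; (ii) $\|y^\star\|\le B$; (iii) $|h_j(t)^\tp y^\star-z_j(t)|\le\theta_j$. Here $\alpha,B>0$ and $\theta_j\ge0$.
\end{assumption}

Put $R=\max_j\theta_j+2\sqrt\alpha B$ and $\sigma_j=\theta_j^2/4$. The loss of $y^\star$ at node $j$ always lies within $\sigma_j$ of $\sigma_j$.

\subsection{Algorithm and Regret Guarantees}

Algorithm \ref{alg} works on blocks of rounds. During block $k$ the nodes share a center $y_k$ and a matrix $A_k$ that tracks the Gram matrix of the data. Node $j$ normally perturbs the center with covariance $w_jA_k^{-1}$ and estimates a gradient. With a small probability $p$ it makes a much larger perturbation, called a \emph{probe}, and estimates a Hessian. Probes of size $W$ cost regret in proportion to $pW$, whereas the noise they add to $A_k$ has variance proportional to $1/(pW^2)$. Both can therefore be made negligible.

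\begin{algorithm}[ht]
\caption{Distributed Newton Step with Probes (one copy)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE accuracy $\eps$, exploration weights $w_1,\dots,w_n$
\STATE Set $w=\min_jw_j$, $\ p=\eps^5/m$, $\ W=\eps w/p$, $\ \lambda=\eps w/B^2$, $\ y_1=0$, $\ A_1=\lambda I$
\FOR{each block $k=1,2,\dots$}
\STATE In each round $t$ of the block, node $j$ draws independently $\chi\sim\mathrm{Bernoulli}(p)$ and $\xi\in\R^m$ with i.i.d.\ entries equal to $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$
\STATE It sets $\omega=(1-\chi)w_j+\chi W$, plays $x_j(t)=y_k+\sqrt\omega A_k^{-1/2}\xi$, observes $f=f_{j,t}(x_j(t))$, and computes
$$\hat g_{j,t}=\frac{(1-\chi)(f-\sigma_j)}{(1-p)\sqrt{w_j}}\,\xi,\qquad \hat H_{j,t}=\frac{\chi\,(f-\sigma_j)}{pW}\,(\xi\xi^\tp-I)$$
\STATE The network sums these over all nodes and all rounds of the block: $g_k=\sum\hat g_{j,t}$, $M_k=\sum\hat H_{j,t}$
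\STATE Every node computes $\tilde A_k=A_k^{1/2}\big(I+(1-\eps)M_k\big)A_k^{1/2}$ and
$$y_{k+1}=\arg\min_{\|y\|\le B}\big\|y-y_k+\tilde A_k^{-1}A_k^{1/2}g_k\big\|_{\tilde A_k}$$
\STATE Every node obtains $A_{k+1}$ from $\tilde A_k$ by raising all eigenvalues below $\lambda$ to $\lambda$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 5 sums $m+1$ vectors, namely $g_k$ and the columns of $M_k$. This takes $\tau=2(D+m)$ rounds with one vector per node and round. Fix a root and a tree of shortest paths to it. A node at depth $d\ge1$ sends the $q$th partial sum of its subtree in step $D-d+q$, so the root has all totals after $D+m$ steps. Then a node at distance $d<D$ from the root forwards the $q$th total in step $D+m+d+q$.

To keep predicting during these rounds, we alternate long blocks of $L=\lceil\tau/\eps^2\rceil$ rounds with short blocks of $\tau$ rounds, starting with a long one. One copy of Algorithm \ref{alg}, with weights $w_j$, serves the long blocks. A second copy, with weights $\eps w_j$, serves the short blocks. Each copy communicates while the other plays. We call the combined algorithm DNSP.

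\begin{theorem}\label{thm-upper}
There are absolute constants $\eps_0\in(0,1/8]$ and $C$ with the following property. Let $0<\eps\le\eps_0$, and suppose that $w=\min_jw_j$ satisfies $w\ge\eps^{-11}m^3nLR^2$ and $\max_jw_j\le w/\eps$. Under Assumption \ref{ass} and against any adaptive adversary, DNSP satisfies for all $i\in\mathrm V$ and $T\ge1$:
$$\reg(i,T)\le(1+C\eps)\,\frac m2\left[w_i\ln\Big(2+\frac{\alpha B^2nT}{\eps^2mw}\Big)+\frac T{16}\sum_{j=1}^n\frac{\theta_j^4}{w_j}\right].$$
\end{theorem}

The first term is what node $i$ pays for its own exploration. The second is the estimation error, which is common to all nodes. Two tunings are of interest.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] For every $T\ge2$, DNSP can be tuned so that, with an absolute implied constant,
$$\max_i\reg(i,T)=\cO\Big(m\sqrt{T\ln T\textstyle\sum_j\theta_j^4}+m^4n(D+m)R^2\ln T\Big).$$
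\item[(ii)] For any fixed $s_1,\dots,s_n>0$, DNSP can be tuned so that for all $i\in\mathrm V$,
$$\reg(i,T)\le\frac{1+o(1)}2\Big(s_i+\sum_{j=1}^n\frac{\theta_j^4}{s_j}\Big)\Gamma_T .$$
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $\eps=\eps_0$ and all weights equal to $\eps^{-11}m^3nLR^2+(T\sum_j\theta_j^4/\ln T)^{1/2}$. The logarithm in Theorem \ref{thm-upper} is then at most $\ln(2+T)$. For (ii), take $\eps=1/\ln T$ and $w_j=s_j\sqrt{T/(8\ln T)}$. The conditions of Theorem \ref{thm-upper} hold for large $T$, and the logarithm equals $(\frac12+o(1))\ln T$.
\end{proof}

\subsection{The Role of the Network}

In Corollary \ref{cor}(i), the network appears only through $n(D+m)$. This is of order $nm$ on a complete graph, $n(m+\ln n)$ on an expander, and $n(m+n)$ on a path. The leading term is the same in all three cases. When the regression has an exact solution, that is, $\theta_j=0$ for all $j$, the leading term disappears and the regret is $\cO(\ln T)$. For that case, \cite{yps} obtained $\cO(\sqrt T)$ with full information.

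\section{Regret Lower Bound}\label{sec-lower}

The lower bound holds for a larger class of algorithms. Call an algorithm \emph{centralized} if it chooses all of $x_1(t),\dots,x_n(t)$ from a random seed and the signed residuals $z_j(t')-h_j(t')^\tp x_j(t')$ of all nodes $j$ and all rounds $t'<t$. Every distributed algorithm with bandit feedback is of this kind, whatever the graph and the size of its messages.

\begin{theorem}\label{thm-lower}
Let $\alpha,B,\theta_1,\dots,\theta_n>0$, and let $\pi$ be a probability vector with positive entries. For every centralized algorithm there is a fixed data sequence satisfying Assumption \ref{ass} on which
$$\sum_{i=1}^n\pi_i\,\reg(i,T)\ge(1-o(1))\,\Gamma_T\sum_{j=1}^n\sqrt{\pi_j}\,\theta_j^2 .$$
The term $o(1)$ does not depend on the algorithm.
\end{theorem}

Our main result follows.

\begin{theorem}\label{thm-minimax}
Let $\alpha,B,\theta_1,\dots,\theta_n>0$. On every strongly connected graph,
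$$\inf_{\rm algorithms}\ \sup_{\rm adversaries}\ \max_{i\in\mathrm V}\ \reg(i,T)=(1+o(1))\;m\,\sqrt{\frac{T\ln T}{32}\sum_{j=1}^n\theta_j^4}\,.$$
The infimum may be taken over distributed or over centralized algorithms. The supremum may be taken over oblivious or over adaptive adversaries satisfying Assumption \ref{ass}.
\end{theorem}
\begin{proof}
Let $s=(\sum_j\theta_j^4)^{1/2}$. Apply Corollary \ref{cor}(ii) with all $s_j=s$, and Theorem \ref{thm-lower} with $\pi_j=\theta_j^4/s^2$.
\end{proof}

The constant $1/32$ is the product of two factors. First, $\theta^4/16$ is the largest possible variance of a loss in $[0,\theta^2/2]$. Second, $\frac12\ln T$ is the logarithmic range over which the adversary raises the variance of the covariates. It starts from $T^{-1/2}$, below which the data can be ignored, and ends at a constant.

Since $B$ can be arbitrarily small, Theorem \ref{thm-lower} also applies when the predictors are restricted to a bounded set with the origin in its interior. The $\cO(\sqrt T)$ regret that \cite[Theorem 3]{yps} achieves on such sets with two queries is thus impossible with one.

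\section{Regret Trade-off among the Nodes}

Call $\rho\in\R^n$ \emph{achievable} if there are distributed algorithms, one for each horizon, such that for every $i\in\mathrm V$,
$$\limsup_{T\to\infty}\ \sup_{\rm adversaries}\ \reg(i,T)/\Gamma_T\le\rho_i .$$

\begin{theorem}\label{thm-region}
In the setting of Theorem \ref{thm-minimax}, the following are equivalent:
\begin{itemize}
\item[(a)] $\rho$ is achievable;
\item[(b)] $\sum_i\pi_i\rho_i\ge\sum_j\sqrt{\pi_j}\,\theta_j^2$ for every probability vector $\pi$;
\item[(c)] there are $s_1,\dots,s_n>0$ such that $2\rho_i\ge s_i+\sum_j\theta_j^4/s_j$ for all $i$.
\end{itemize}
\end{theorem}
\begin{proof}
Corollary \ref{cor}(ii) shows that (c) implies (a). By Theorem \ref{thm-lower}, (a) implies (b) for positive $\pi$, and then for all $\pi$ by continuity. Let $\mathcal C$ be the set defined by (c). It is convex, and it is closed under increasing coordinates. It is also topologically closed, because bounded $\rho$ confines $s$ to a compact subset of $(0,\infty)^n$. Hence any $\rho\notin\mathcal C$ is strictly separated from $\mathcal C$ by a probability vector $\pi$:
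$$\pi^\tp\rho<\inf_{s}\ \frac12\sum_j\Big(\pi_js_j+\frac{\theta_j^4}{s_j}\Big)=\sum_j\sqrt{\pi_j}\,\theta_j^2 .$$
So (b) implies (c).
\end{proof}

For example, let all $\theta_j=1$, so that an isolated learner has $\rho=1$. If the nodes share the exploration equally, each has $\rho_i=\sqrt n$. For $n\ge2$, the choice $s=(1,n-1,\dots,n-1)$ gives node 1 the value $3/2$, whatever the size of the network, and gives the others $(n+1)/2$. A sacrifice of this order is necessary: (c) implies $(\min_i\rho_i)\cdot(\frac1n\sum_i\rho_i)\ge n/4$.

\section{Conclusions}

We have determined to first order the minimax regret of distributed online linear regression with one-point feedback, and the whole trade-off among the nodes. The answer grows as the square root of the number of nodes and does not depend on how they are connected. Several questions remain. The constant is asymptotic and is approached slowly, and we have not optimized the additive term of Corollary \ref{cor}(i). The true second-order term, where the graph should matter, is unknown. The probes also need the full decision set $\R^m$. On a bounded set our lower bound persists, but we do not know whether its constant can be attained.

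\appendix
\section{Proof of Theorem \ref{thm-upper}}

In this appendix, $\cO(\cdot)$ hides only absolute constants, and $\eps\le1/8$ is sufficiently small.

\subsection{Key Lemmas}

We analyze one copy of Algorithm \ref{alg}, and $w_j$ and $w$ denote the weights of that copy. Suppose it serves $T'\le T$ rounds. Each block has at most $N=nL$ samples. For the analysis, the update is also performed after the last block, which may be incomplete. Both copies satisfy
\begin{equation}\label{cond}
w\ge\eps^{-10}m^3NR^2,\qquad w\le w_j\le w/\eps .
\end{equation}
For a sample $(h,z)=(h_j(t),z_j(t))$ in block $k$, we drop the indices and write
$$v=A_k^{-1/2}h,\quad \ell=\|v\|^2,\quad e=h^\tp y^\star-z,\quad \delta=h^\tp(y_k-y^\star),\quad r=e+\delta .$$
Then $|e|+|\delta|\le R$. Let $\eta=\eps^9/(m^3N)$. Since $A_k\succeq\lambda I$ and $\alpha B^2\le R^2$, condition \eqref{cond} gives
\begin{equation}\label{small}
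\ell\le\alpha/\lambda\le\eta,\qquad R^2\le\eta w .
\end{equation}
With the first two sums taken over all samples served by the copy, define
$$S=\sum\E[\ell],\qquad \Delta=\sum\E[\delta^2],\qquad V=mT'\sum_{j=1}^n\frac{\sigma_j^2}{w_j},\qquad P=\frac1\lambda\sum_k\E\tr(A_{k+1}-\tilde A_k).$$
Let $\E_t$ denote expectation given the earlier rounds and the data of round $t$.

\begin{lemma}\label{lem-est}
\begin{itemize}
\item[(i)] $\E_t[\hat g_{j,t}]=rv$ and $\E_t[\hat H_{j,t}]=vv^\tp$.
\item[(ii)] $\|M_k\|\le\eps$ almost surely. In particular, $\tilde A_k$ is positive definite.
\item[(iii)] $\sum_k\E\|g_k\|^2\le(1+\cO(\eps))V+\cO(\eps^2)(\Delta+wS)$.
\item[(iv)] $\sum_k\E\|M_k\|_F^2\le\cO(\eps^2/w)(V+\eps\Delta+\eps wS)$.
\end{itemize}
\end{lemma}
\begin{proof}
The moments of $\xi$ up to order four are those of a standard Gaussian vector. Moreover $\|\xi\|^2\le3m$ and $\|\xi\xi^\tp-I\|_F\le3m$. The observed loss is $f=\frac12(r+\sqrt\omega\,v^\tp\xi)^2$. Thus $f-\sigma_j=\varsigma+\zeta$, where
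$$\varsigma=\tfrac12e^2-\sigma_j\in[-\sigma_j,\sigma_j],\qquad \zeta=\delta\big(e+\tfrac\delta2\big)+\sqrt\omega\,r\,v^\tp\xi+\tfrac\omega2(v^\tp\xi)^2 .$$

(i) Odd moments of $\xi$ vanish, $\E[\xi\xi^\tp]=I$, and $\E[(v^\tp\xi)^2(\xi\xi^\tp-I)]=2vv^\tp$. Both claims follow.

(ii) For a probe, \eqref{small} and $W\ge w$ give $|f-\sigma_j|\le R^2+3mW\ell\le4m\eta W$. Hence $\|\hat H_{j,t}\|\le12m^2\eta/p=12\eps^4/N$, and $\|M_k\|\le12\eps^4\le\eps$.

(iii) For either value of $\omega$, \eqref{small} gives
\begin{equation}\label{zeta}
\E_t[\zeta^2\mid\chi]\le3\big(R^2\delta^2+\omega R^2\ell+\tfrac34\omega^2\ell^2\big)\le3\eta w\delta^2+6\eta\omega^2\ell .
\end{equation}
Use $(\varsigma+\zeta)^2\le(1+\eps)\varsigma^2+2\zeta^2/\eps$, and note that $\varsigma$ does not depend on $\xi$. Then
\begin{align*}
\E_t\|\hat g_{j,t}\|^2&\le\frac1{1-p}\left[(1+\eps)\frac{m\sigma_j^2}{w_j}+\frac{6m\eta}\eps\,(3\delta^2+6w_j\ell)\right]\\
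&\le(1+3\eps)\frac{m\sigma_j^2}{w_j}+\cO(\eps^2)(\delta^2+w\ell).
\end{align*}
Ordered by round and then by node, the vectors $\hat g_{j,t}-rv$ are martingale differences. With sums over block $k$, it follows that
$$\E\|g_k\|^2\le(1+\eps)\sum\E\|\hat g_{j,t}\|^2+\frac2\eps\,\E\Big\|\sum rv\Big\|^2 .$$
Finally, $\|\sum rv\|^2\le NR^2\sum\ell\le\eps^9w\sum\ell$. Summing over $k$ proves (iii).

(iv) We have $pW^2=mw^2/\eps^3$, $m^2\eta/p\le\eps^4$ and $1/w\le1/(\eps w_j)$. By \eqref{zeta},
$$\E_t\|\hat H_{j,t}\|_F^2\le\frac{18m^2}{pW^2}\big(\sigma_j^2+3\eta w\delta^2+6\eta W^2\ell\big)\le\frac{108\,\eps^2}w\Big(\frac{m\sigma_j^2}{w_j}+\eps\delta^2+\eps w\ell\Big).$$
The same martingale decomposition gives $\E\|M_k\|_F^2\le2\sum\E\|\hat H_{j,t}\|_F^2+2\E(\sum\ell)^2$, and $(\sum\ell)^2\le N\eta\sum\ell\le\eps^9\sum\ell$. Summing over $k$ proves (iv).
\end{proof}

The next lemma uses one potential to control both the cost of exploration and the eigenvalue corrections of Step 7.

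\begin{lemma}\label{lem-det}
Let $\Lambda=m\ln\big(2+\alpha nT/(m\lambda)\big)$. For every $i\in\mathrm V$,
$$w_i(S+P/2)\le(1+\cO(\eps))\,w_i\Lambda+\cO(\eps)V+\cO(\eps^2)\Delta .$$
\end{lemma}
\begin{proof}
We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\ln(\lambda/a)\ge(\lambda-a)/\lambda$ for $a>0$. Applying these to eigenvalues gives
$$\ln\det A_{k+1}-\ln\det A_k\ge(1-\eps)\tr M_k-\|M_k\|_F^2+\tr(A_{k+1}-\tilde A_k)/\lambda .$$
By Lemma \ref{lem-est}(i), $\sum_k\E\tr M_k=S$ and $\E[\tilde A_k-A_k]=(1-\eps)\sum\E[hh^\tp]$, where the last sum is over block $k$. So the final matrix $A$ satisfies $\E\tr A\le m\lambda+\alpha nT+\lambda P$. Summing over $k$ and using the concavity of the logarithm,
$$(1-\eps)S-\sum_k\E\|M_k\|_F^2+P\le\E\ln\det(A/\lambda)\le m\ln\Big(2+\frac{\alpha nT}{m\lambda}+\frac Pm\Big)\le\Lambda+\frac P2 .$$
With Lemma \ref{lem-est}(iv), this becomes $(1-\cO(\eps))(S+P/2)\le\Lambda+\cO(\eps^2/w)(V+\eps\Delta)$. Multiply by $w_i$ and use $w_i\le w/\eps$.
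\end{proof}

\begin{lemma}\label{lem-center}
The regret of the centers satisfies
$$\sum\E\big[f_{j,t}(y_k)-f_{j,t}(y^\star)\big]\le\frac{\eps w}2+2\eps wP+\frac{1+\cO(\eps)}2\,V+\cO(\eps^2)wS-\Big(\frac\eps2-\cO(\eps^2)\Big)\Delta .$$
\end{lemma}
\begin{proof}
Let $d_k=y_k-y^\star$, so that $\|d_k\|\le2B$, and let $\bar d_k=A_k^{1/2}d_k$. The projection in Step 6 does not increase the $\tilde A_k$-distance to $y^\star$. Therefore
\begin{align*}
\tfrac12\|\bar d_{k+1}\|^2&\le\tfrac12\big\|d_k-\tilde A_k^{-1}A_k^{1/2}g_k\big\|_{\tilde A_k}^2+2B^2\tr(A_{k+1}-\tilde A_k)\\
&\le\tfrac12\|\bar d_k\|^2+\frac{1-\eps}2\,\bar d_k^\tp M_k\bar d_k-g_k^\tp\bar d_k+\frac{\|g_k\|^2}{2(1-\eps)}+2B^2\tr(A_{k+1}-\tilde A_k),
\end{align*}
where we used $A_k^{1/2}\tilde A_k^{-1}A_k^{1/2}=(I+(1-\eps)M_k)^{-1}\preceq I/(1-\eps)$. The vector $\bar d_k$ is determined before block $k$, and $v^\tp\bar d_k=\delta$. Take expectations, apply Lemma \ref{lem-est}(i), and sum over $k$. Since $\lambda B^2=\eps w$, we obtain
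$$\sum\E[r\delta]-\frac{1-\eps}2\,\Delta\le\frac{\eps w}2+2\eps wP+\frac1{2(1-\eps)}\sum_k\E\|g_k\|^2 .$$
Now use $f_{j,t}(y_k)-f_{j,t}(y^\star)=r\delta-\delta^2/2$ and Lemma \ref{lem-est}(iii).
\end{proof}

\subsection{Proof of the theorem}

The perturbation of node $i$ is centered, and its random draws are independent of the data of the current round. So for every $j$,
$$\E_t\big[f_{j,t}(x_i(t))\big]=f_{j,t}(y_k)+\tfrac12\big((1-p)w_i+pW\big)\ell\le f_{j,t}(y_k)+\tfrac12(1+\eps)w_i\ell .$$
Combine this with Lemma \ref{lem-center} and $2\eps wP\le w_iP/4$. The regret of node $i$ against $y^\star$, on the rounds served by the copy, is at most
$$\frac{\eps w}2+\frac{1+\cO(\eps)}2\Big(w_i(S+P/2)+V\Big)-\Big(\frac\eps2-\cO(\eps^2)\Big)\Delta .$$
Insert Lemma \ref{lem-det} and note that $\Lambda\ge\ln2$. For small enough $\eps_0$ the coefficient of $\Delta$ remains negative, so the bound is at most $\frac12(1+\cO(\eps))(w_i\Lambda+V)$.

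Now let $w_j$ again be the weights in the theorem, and put
$$\Lambda_0=m\ln\Big(2+\frac{\alpha B^2nT}{\eps^2mw}\Big),\qquad V_0=\frac{mT}{16}\sum_j\frac{\theta_j^4}{w_j}.$$
Both copies have $\Lambda\le\Lambda_0$. The first has $V\le V_0$. The second has weights $\eps w_j$ and serves at most $T\tau/L\le\eps^2T$ rounds, so it has $V\le\eps V_0$. Adding the two bounds gives $\reg(i,T)\le\frac12(1+\cO(\eps))(w_i\Lambda_0+V_0)$.\hfill$\square$

\section{Proof of Theorem \ref{thm-lower}}

The notation of this appendix is independent of the previous one. Fix $\eps\in(0,1/10)$. Constants, including those in $\cO(1)$ and $\cO(\sqrt T)$, may depend on $\eps$, $\pi$ and the problem parameters, but not on $T$ or the algorithm. Constants in $\cO(\eps)$ are absolute.

\subsection{Key Lemmas}

\paragraph{One sample.} For each node $j$, choose an even probability density $p_j$ that vanishes outside $[-(1-\eps)\theta_j,(1-\eps)\theta_j]$ and is bounded above and away from zero on this interval. Let $\kappa_j$ and $v_j$ be the mean and variance of $z^2/2$ under $p_j$. By placing almost half of the mass near $0$ and almost a quarter near each endpoint, we ensure that
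$$v_j\ge(1-\eps)^5\,\theta_j^4/16 .$$
Define
$$\psi_j(z)=\frac{\kappa_j-z^2/2}{v_j}\,p_j(z),\qquad \Psi_j(z)=\int_{-\infty}^z\psi_j .$$
The function $\psi_j$ is even and has integral zero. So $\Psi_j$ is odd and Lipschitz, and it vanishes outside the support of $p_j$. Both $|\psi_j|$ and $|\Psi_j|$ are at most a constant times $p_j$. Furthermore,
\begin{equation}\label{psi}
\int z\,\Psi_j(z)\,dz=-\int\frac{z^2}2\,\psi_j(z)\,dz=1,\qquad \int\frac{\psi_j^2}{p_j}=\frac1{v_j}.
\end{equation}
Let $\varphi_0$ be the uniform density on $[-\sqrt3,\sqrt3]^m$, which has identity covariance. Let $\varphi$ be an even $C^1$ density on $\R^m$ with $\varphi\le(1+\eps)\varphi_0$, obtained by mollifying the uniform density on a slightly smaller cube. For $a>0$, $u\in\R^m$ and $\beta\in\R$, consider the function
\begin{equation}\label{family}
(\xi,z)\mapsto\varphi_0(\xi)p_j(z)-\sqrt a\,u^\tp\nabla\varphi(\xi)\,\Psi_j(z)+\beta\,\varphi(\xi)\,\psi_j(z).
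\end{equation}
There is a constant $b>0$ such that, whenever $\sqrt a\|u\|\le b$ and $|\beta|\le b$, the last two terms together are at most $\eps\varphi_0p_j$ in absolute value. Then \eqref{family} is a probability density. Let $Q_j(a,u,\beta)$ be the law of $(h,z)=(\sqrt a\,\xi,z)$ under it.

\begin{lemma}\label{lem-family}
Let $(h,z)\sim Q_j(a,u,\beta)$, and let $x\in\R^m$ be arbitrary.
\begin{itemize}
\item[(i)] $\E\big[\frac12(h^\tp x-z)^2-\frac12(h^\tp u-z)^2\big]=\frac a2\|x-u\|^2$.
\item[(ii)] The residual $r=z-h^\tp x$ has density $q=q_0+(a\,x^\tp u+\beta)\,q_1$, where $q_0$ and $q_1$ do not depend on $(u,\beta)$. Moreover, $q\ge(1-\eps)q_0$, and $|q_1|$ is at most a constant times $q_0$.
\item[(iii)] The score $q_1(r)/q(r)$ has mean zero and variance at most $\frac{1+\eps}{(1-\eps)v_j}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $\Psi_j$ and $\psi_j$ have integral zero, $\xi$ has density $\varphi_0$ and $\E[hh^\tp]=aI$. By symmetry, only the middle term of \eqref{family} contributes to $\E[hz]$. From $-\int\xi\,(u^\tp\nabla\varphi)\,d\xi=u$ and \eqref{psi}, we get $\E[hz]=au$. Expanding the squares gives the claim.

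(ii) Substitute $z=r+\sqrt a\,\xi^\tp x$ in \eqref{family} and integrate over $\xi$. Put
$$q_0(r)=\int\varphi_0(\xi)\,p_j(r+\sqrt a\,\xi^\tp x)\,d\xi,\qquad q_1(r)=\int\varphi(\xi)\,\psi_j(r+\sqrt a\,\xi^\tp x)\,d\xi .$$
The first and third terms give $q_0$ and $\beta q_1$. For the middle term, integration by parts gives
$$-\sqrt a\int u^\tp\nabla\varphi(\xi)\,\Psi_j(r+\sqrt a\,\xi^\tp x)\,d\xi=a\,(x^\tp u)\,q_1(r).$$
The two inequalities follow by integrating the corresponding pointwise bounds.

(iii) The mean is $\int q_1=0$. Let $\bar q(r)=\int\varphi(\xi)\,p_j(r+\sqrt a\,\xi^\tp x)\,d\xi$, so that $q\ge\frac{1-\eps}{1+\eps}\bar q$. By the Cauchy--Schwarz inequality,
$$q_1(r)^2\le\bar q(r)\int\varphi(\xi)\,\frac{\psi_j^2}{p_j}(r+\sqrt a\,\xi^\tp x)\,d\xi .$$
Divide by $q(r)$, integrate over $r$, and use \eqref{psi}.
\end{proof}

\paragraph{The data sequence.} Let $Z=\sum_j\sqrt{\pi_j}\,\theta_j^2$ and $\mu_j=\sqrt{\pi_j}\,\theta_j^2/Z$, so that $\sum_j\mu_j=1$. Let $\bar a\le b^2/B^2$ be a small positive constant, to be fixed in Lemma \ref{lem-valid}. Set
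$$a_k=T^{-1/2}e^{\eps^2(k-1)},\qquad K=\max\{k:a_k\le\bar a\},\qquad N=\lfloor(1-\eps)T/K\rfloor .$$
Thus $K\eps^2=\frac12\ln T+\cO(1)$. Choose $C^1$ densities $\nu_0$ on $\R^m$ and $\nu_1$ on $\R$, supported in $\{\|u\|\le B/2\}$ and $[-b,b]$, with finite Fisher informations $I_0=\int\|\nabla\nu_0\|^2/\nu_0$ and $I_1=\int(\nu_1')^2/\nu_1$. Normalized squares of smooth bump functions will do.

Draw $u\sim\nu_0$ and offsets $\beta_{j,k}\sim\nu_1$, all independently. The first $NK$ rounds form $K$ epochs of $N$ rounds. Given $u$ and the offsets, their samples are independent, and those of node $j$ in epoch $k$ have law $Q_j(\mu_ja_k,u,\beta_{j,k})$. In the remaining rounds, of which there are at least $\eps T$, each node's covariates cycle through the coordinate vectors scaled by $\sqrt\alpha$, and $z=h^\tp u$. The sequence does not depend on the algorithm.

\begin{lemma}\label{lem-valid}
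If $\bar a$ is small enough and $T$ is large enough, every realization satisfies Assumption \ref{ass}, with $y^\star$ its least-squares solution.
\end{lemma}
\begin{proof}
In the epochs, $\|h\|\le H\triangleq\sqrt{3m\bar a}$. Take $\bar a$ so small that $H^2\le\alpha$ and $HB\le\eps\min_j\theta_j$. Then every $y$ with $\|y\|\le B$ has residuals at most $\theta_j$ at node $j$ during the epochs. For $T\ge m/\eps$, the final rounds ensure that $\sum hh^\tp\succeq\frac{n\alpha\eps T}{2m}I$. In those rounds $u$ has zero residuals. Hence
$$\|y^\star-u\|=\Big\|\Big(\sum hh^\tp\Big)^{-1}\sum h\,(z-h^\tp u)\Big\|\le\frac{2mH\max_j\theta_j}{\alpha\eps}.$$
For small $\bar a$, this is at most both $B/2$ and $\min_j\theta_j/\sqrt\alpha$. So $\|y^\star\|\le B$, and the residual bounds also hold in the final rounds.
\end{proof}

\paragraph{Information.} From now on, expectations include the randomness of the data. We may assume that $\E\|x_j(t)\|^2<\infty$ for all $j$ and $t\le NK$. Otherwise the weighted regret has infinite mean by Lemma \ref{lem-family}(i). For $k=1,\dots,K+1$, let $c_k$ be the conditional mean of $u$ given the seed and the residuals of the first $k-1$ epochs, and let $e_k=\E\|u-c_k\|^2$. For $k\le K$, define
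$$X_k=\sum_{t\in\text{epoch }k}\sum_{j}\pi_j\E\|x_j(t)-c_k\|^2,\qquad Y_k=\sum_{t\in\text{epoch }k}\sum_{j}\pi_j\E\|x_j(t)-c_{k+1}\|^2 .$$
The next lemma says that information about $u$ comes only from deviations of the predictors from the current estimate. This is the purpose of the offsets.

\begin{lemma}\label{lem-info}
Let $\gamma=\dfrac{16(1+\eps)}{(1-\eps)^6Z^2}$. For every $k\le K$,
$$e_{k+1}\ge\frac{m^2}{J_k},\qquad\text{where}\qquad J_k=I_0+\sum_{l\le k}a_l^2\big(I_1B^2+\gamma X_l\big).$$
\end{lemma}
\begin{proof}
Fix the seed. By Lemma \ref{lem-family}(ii), the joint density of $u$, the offsets $\beta$ of the first $k$ epochs, and the residuals of these epochs is
$$F=\nu_0(u)\prod_{l\le k}\prod_j\Big\{\nu_1(\beta_{j,l})\prod_{t\in\text{epoch }l}\Big[q_0^{j,t}+\big(\mu_ja_l\,x_j(t)^\tp u+\beta_{j,l}\big)q_1^{j,t}\Big]\Big\}.$$
Here $q_0^{j,t}$, $q_1^{j,t}$, $x_j(t)$ and $c_1,\dots,c_{k+1}$ are functions of the residuals only. For fixed residuals, $F$ is $C^1$ and compactly supported in $(u,\beta)$. Define the vector
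$$\mathcal DF=\nabla_uF-\sum_{l\le k}\sum_j\mu_ja_l\,c_l\,\frac{\partial F}{\partial\beta_{j,l}} .$$
Integrate by parts in $(u,\beta)$. The derivatives in $\beta$ contribute nothing, because $c_{k+1}-u$ and $c_l$ do not depend on $\beta$. Thus
\begin{equation}\label{parts}
\int(c_{k+1}-u)^\tp\mathcal DF\,du\,d\beta=m\int F\,du\,d\beta .
\end{equation}
We have $\mathcal DF=0$ wherever $F=0$. Indeed, a nonnegative $C^1$ function has zero derivative at its zeros, and on the support of the priors a factor in square brackets vanishes only if $q_0^{j,t}=q_1^{j,t}=0$. Elsewhere, $\mathcal DF=F\,U$ with
$$U=\frac{\nabla\nu_0(u)}{\nu_0(u)}-\sum_{l\le k}\sum_j\mu_ja_l\,c_l\,\frac{\nu_1'(\beta_{j,l})}{\nu_1(\beta_{j,l})}+\sum_{l\le k}\sum_j\sum_{t\in\text{epoch }l}\mu_ja_l\big(x_j(t)-c_l\big)s_{j,t},$$
where $s_{j,t}$ is the score of Lemma \ref{lem-family}(iii).

Reveal the seed and $u$ first. Then, epoch by epoch, reveal the offsets followed by the residuals in chronological order, one variable at a time. Every summand of $U$ has mean zero given the variables revealed before it, so the summands are orthogonal in $L^2$. Use $\|c_l\|\le B$, $\sum_j\mu_j^2\le1$, and
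$$\mu_j^2\,\frac{1+\eps}{(1-\eps)v_j}\le\gamma\pi_j$$
to conclude that $\E\|U\|^2\le J_k$. Integrating \eqref{parts} over the residuals and the seed gives $\E[(c_{k+1}-u)^\tp U]=m$. The Cauchy--Schwarz inequality now yields $m^2\le e_{k+1}J_k$.
\end{proof}

\subsection{Proof of the theorem}

On every realization, the regret against $y^\star$ is at least the regret against $u$. The final rounds contribute a nonnegative amount to the latter, since $u$ has zero loss there. By Lemma \ref{lem-family}(i) and $\sum_j\mu_j=1$, a round $t$ of epoch $k$ contributes at node $i$ the expected amount
$$\frac{a_k}2\,\E\|x_i(t)-u\|^2=\frac{a_k}2\Big(\E\|x_i(t)-c_{k+1}\|^2+e_{k+1}\Big).$$
The equality holds because $x_i(t)$ is determined by the information that defines $c_{k+1}$. Therefore the weighted regret, averaged over the data, is at least $\mathcal E+\mathcal X$, where
$$\mathcal E=\frac N2\sum_{k\le K}a_ke_{k+1},\qquad \mathcal X=\frac12\sum_{k\le K}a_kY_k$$
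are the costs of estimation and of exploration.

We first compare $X_k$ with $Y_k$. The sequence $(c_k)$ is a martingale, and $\E\|c_{k+1}-c_k\|^2=e_k-e_{k+1}$. Hence
$$X_k\le(1+\eps)Y_k+(1+1/\eps)N(e_k-e_{k+1}).$$
Summation by parts gives $\sum_ka_k(e_k-e_{k+1})\le a_1B^2+(e^{\eps^2}-1)\sum_ka_ke_{k+1}$. Since $Na_1\le\sqrt T$ and $(1+1/\eps)(e^{\eps^2}-1)\le2\eps$, we get
\begin{equation}\label{XY}
\sum_ka_kX_k\le2(1+\eps)\mathcal X+4\eps\,\mathcal E+\cO(\sqrt T).
\end{equation}

Next, we have $\sum_{k\ge l}1/a_k\le1/\big(a_l(1-e^{-\eps^2})\big)$, $\ 1/a_1=\sqrt T$, and $\sum_{l\le K}a_l=\cO(1)$. Together with \eqref{XY}, these give
\begin{equation}\label{sumJ}
\sum_{k\le K}\frac{J_k}{a_k}\le\frac{\gamma\sum_la_lX_l+\cO(\sqrt T)}{1-e^{-\eps^2}}\le\frac{2\gamma\,\mathcal Y}{1-e^{-\eps^2}},\qquad \mathcal Y\triangleq(1+\eps)\mathcal X+2\eps\,\mathcal E+C'\sqrt T,
\end{equation}
for a constant $C'>0$. By Lemma \ref{lem-info}, the Cauchy--Schwarz inequality and \eqref{sumJ},
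$$\mathcal E\ge\frac{Nm^2}2\sum_{k\le K}\frac{a_k}{J_k}\ge\frac{Nm^2K^2}{2\sum_kJ_k/a_k}\ge\frac{m^2NK^2(1-e^{-\eps^2})}{4\gamma\,\mathcal Y}.$$
Consequently,
$$(1+2\eps)(\mathcal E+\mathcal X)+C'\sqrt T\ \ge\ \mathcal E+\mathcal Y\ \ge\ 2\sqrt{\mathcal E\mathcal Y}\ \ge\ m\sqrt{\frac{NK\cdot K(1-e^{-\eps^2})}\gamma}\,.$$
Here $NK=(1-\eps-o(1))T$, $\ K(1-e^{-\eps^2})\ge(1-\eps-o(1))\frac12\ln T$, and $\gamma=(1+\cO(\eps))16/Z^2$. Since $\sqrt T=o(\Gamma_T)$, we arrive at
$$\mathcal E+\mathcal X\ge\big(1-\cO(\eps)-o(1)\big)\,Z\,m\sqrt{T\ln T/32}\,.$$
Some realization of the data has at least this weighted regret, and it satisfies Assumption \ref{ass} by Lemma \ref{lem-valid}. All estimates are uniform over algorithms. Letting $T\to\infty$ and then $\eps\to0$ proves the theorem.\hfill$\square$

\end{document}
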